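# The Minimax Regret of Multi-Task Contextual Bandits with Estimated Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with many arms, every arm poses its own regression task. Deshmukh, Dogan and Scott proposed sharing data between arms whose context distributions are close, and estimating this closeness by kernel mean embeddings. Their regret bound requires the similarities to be known. We determine the minimax regret of their model when the distributions are arbitrary and unknown.

If each of many arms is seen only through $n$ unlabeled contexts, the minimax regret is $\sqrt{T\gamma_T}+T/\sqrt n$ up to logarithms, where $\gamma_T$ is the information gain over all probability distributions. We then evaluate $\gamma_T$. With an analytic task kernel, passing from points to distributions leaves its growth exponent unchanged, whatever the context kernel. Polynomially many different tasks therefore have the regret exponent of one pooled task. With a task kernel of finite smoothness and an infinite-dimensional embedding, the regret exponent is one. We find the exact smoothness threshold for Matérn embeddings and the exact second-order term for Gaussian embeddings.

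## 1 Introduction

A contextual bandit is a repeated choice among $N$ arms. The agent sees a context for each arm, plays one, and observes only its reward. In news recommendation the arms are articles, and a context describes an article together with the current reader. Fitting one model per article is slow when articles are numerous. Fitting one pooled model ignores their differences.

Deshmukh, Dogan and Scott (2017) treat the arms as related tasks. Following Blanchard et al. (2011), they describe an arm by the distribution $P$ of its contexts and model its mean reward as $f^*(P,x)$. The similarity of two arms is a function of the distance between the kernel mean embeddings of their distributions. Problem 1 states the protocol.

> **Problem 1: Contextual bandits with distributional descriptors.** For $t=1,\dots,T$:
>
> 1. Each arm $a\in[N]$ has a hidden distribution $P_{a,t}$.
> 2. The agent sees all contexts $x_{a,t}$, and possibly a bag of unlabeled samples from each $P_{a,t}$.
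> 3. It plays $a_t$ and receives $r_t=f^*(P_{a_t,t},x_{a_t,t})+\xi_{a_t,t}$.

The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f^*(P_{a,t},x_{a,t})-f^*(P_{a_t,t},x_{a_t,t})\Big).$$

Their analysis leaves two questions open. The first is the cost of estimating the similarities. The second is whether these similarities help at all. Their matrix generically has full rank, and the descriptors range over an infinite-dimensional set.

We answer both questions.

- We give an efficient algorithm whose regret is optimal up to logarithms for every bag size, when there are many arms (Theorems 1 and 2).
- We show that analytic task kernels attain the pooled regret exponent, while task kernels of finite smoothness give exponent one (Theorem 3).
- We classify all radial task kernels over Matérn embeddings (Theorem 4). We also compute the rate for the Gaussian kernels used by Deshmukh et al. (Theorem 5).

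Section 2 reviews earlier work and Section 3 presents the algorithm. Sections 4 and 5 state the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

Kernel bandit bounds are usually expressed through information gain (Srinivas et al., 2010; Valko et al., 2013). Janz et al. (2026) give two-sided rates for this quantity on Euclidean cubes. Multi-task analyses assume a known task kernel (Krause and Ong, 2011; Deshmukh et al., 2017), a known graph (Wu and Amini, 2026), or a one-parameter family of task kernels (Sessa et al., 2023).

Kirschner and Krause (2019) and Oliveira et al. (2019) study rewards that are linear in a mean embedding. Yang et al. (2023) use the nonlinear kernel of Christmann and Steinwart (2010). They bound its information gain for translates of a single distribution. In batch distribution regression, fast rates are derived under an assumed eigenvalue decay (Szabó et al., 2016; Bachoc et al., 2023).

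Two results in approximation theory are close to our spectral bounds. Fasshauer et al. (2012) obtain dimension-free rates for Gaussian kernels under Gaussian product measures. Cohen and DeVore (2016) show that holomorphic maps preserve polynomial decay of widths, with a loss in the exponent. We need a bound over all designs with no such loss.

## 3 KMTL-Check

### 3.1 Task Similarity Space and Kernel

Let $k_X$ and $k'$ be measurable kernels on $\mathcal X$, with separable reproducing kernel Hilbert spaces (RKHSs) and diagonals at most one. Write $\Psi(P)=\int k'(\cdot,x)\,dP(x)$ and
$$k_Z(P,P')=F\big(\|\Psi(P)-\Psi(P')\|^2\big),\qquad F(u)=\int_{[0,\infty)}e^{-su/2}\,d\Pi(s),$$
where $\Pi$ is a probability measure. This covers every continuous normalized radial kernel on an infinite-dimensional Hilbert space (Schoenberg, 1938).

Put $\bar\Pi(s)=\Pi([s,\infty))$. We write $G_s$ for the kernel with $\Pi=\delta_s$, which is the choice of Deshmukh et al. Call $F$ *smooth* if all moments of $\Pi$ are finite, and *analytic* if $\Pi$ has a finite exponential moment. Gaussian, Cauchy and inverse multiquadric profiles are analytic. Laplace and Matérn profiles are not smooth.

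The augmented kernel is $\tilde k=k_Z\otimes k_X$, with feature map $\tilde\phi$, and we assume $\|f^*\|_{\tilde k}\le1$. To exclude degenerate cases, we assume that $\Pi\ne\delta_0$, that $\Psi$ is not constant, and that some $h$ with $\|h\|_{k_X}\le1$ has $\inf h>0$.

Rounds are i.i.d., with arbitrary dependence between arms. Given a round's descriptors and contexts, each $\xi_{a,t}$ is centered and 1-sub-Gaussian. We consider two models.

- **Persistent arms.** Here $P_{a,t}=P_a$ and $x_{a,t}\sim P_a$, and there are no bags. This is the model of Deshmukh et al. Its minimax regret is $R^{\rm per}(T,N)$.
- **Fresh arms.** The array $(P_{a,t},x_{a,t})_a$ has an arbitrary law. Arm $a$ comes with samples $u^1_{a,t},\dots,u^n_{a,t}$ from $P_{a,t}$. Given the array, the $n$ vectors $(u^i_{a,t})_a$ and the noise vector are independent, with $u^i_{a,t}\sim P_{a,t}$. The minimax regret is $R^{\rm fr}(T,N,n)$.

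For a kernel $k$, define
$$\gamma_T(k)=\sup_{y_1,\dots,y_T}\log\det\big(I+[k(y_i,y_j)]\big),\qquad \alpha(k)=\limsup_{T\to\infty}\frac{\log\gamma_T(k)}{\log T}.$$
Throughout, $N,T\ge2$ and $\ell=\log(NT)$. Positive constants $c,C$ depend only on the kernels and on any displayed subscripts.

### 3.2 Confidence Bound

Assume that $F$ is smooth and $\alpha(\tilde k)<1$. Fix an integer $\kappa>1/(1-\alpha(\tilde k))$. We first treat fresh arms.

There are $Q=\lceil\log_2T\rceil$ phases, each with $J=\lceil\log_2N\rceil+1$ stages. Stage $(q,j)$ lasts $2^q$ rounds, and play stops at time $T$. Let $b=\lfloor n/((\kappa+1)QJ)\rfloor$. If $b=0$, play arbitrarily.

Otherwise each stage reserves its own $(\kappa+1)b$ positions in every bag. It uses them to form two estimates of $z=\tilde\phi(P,x)$.

- The *fit feature* is $\hat z=\tilde\phi(\hat P,x)$, where $\hat P$ is the empirical measure of the first $b$ samples.
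- The *check feature* uses the other $\kappa b$ samples. With $\check P_r$ the empirical measure of the first $r$ of them, it is
$$\check z=\sum_{i=1}^{\kappa}\Big(\prod_{i'\in[\kappa]\setminus\{i\}}\frac{i}{i-i'}\Big)\tilde\phi(\check P_{ib},x).$$

The second formula is the generalized jackknife (Schucany et al., 1971).

Once stage $(q,j)$ is complete, number its first $m=\min(2^q,b^\kappa)$ played pairs $1,\dots,m$. Give index $0$ to an arm in a later round. Let $K$ be the Gram matrix of $\hat z_0,\dots,\hat z_m$, let $H=K(K+I)^{-1}$, and let $v=(H_{01},\dots,H_{0m})$. The stage assigns this arm the estimate and width
$$\hat f=\sum_{i=1}^m v_ir_i,\qquad w=\Big\|\check z_0-\sum_{i=1}^m v_i\check z_i\Big\|+B\big(\|v\|_2+b^{-1/2}\big),\tag{1}$$
where $B=C\ell^{3/2}$ with $C$ sufficiently large. The first term of $w$ tests the regression weights on samples that played no part in computing them.

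> **Algorithm 1: KMTL-Check.** In each round, start from $A_1=[N]$ and compute the following as far as the completed stages allow. Break ties by index.
>
> 1. Set $D_{q,1}=A_q$. For $j<J$, let $D_{q,j+1}$ contain the $\lceil|D_{q,j}|/2\rceil$ arms of $D_{q,j}$ with the largest stage-$(q,j)$ widths.
> 2. Give each $a\in A_q$ the estimate $\hat f_q(a)$ and the width from the last stage $(q,j)$ with $a\in D_{q,j}$. Let $W_q$ be the largest of these widths.
> 3. Set $A_{q+1}=\{a\in A_q:\hat f_q(a)\ge\max_{A_q}\hat f_q-2W_q\}$.
>
> If the current stage is $(q,j)$, play uniformly from $D_{q,j}$.

For persistent arms, restart at rounds $n+1$ for $n=1,2,4,\dots$. Each run has horizon $n$ and uses the first $n$ contexts of every arm as its bag. The algorithm needs polynomially many kernel evaluations and arithmetic operations.

**Lemma 1.** *The following hold for a run with horizon $T$ in either model.*

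*(a) With probability at least $1-1/T$, every estimate (1) satisfies $|\hat f-\langle f^*,z_0\rangle|\le w$.*

*(b) In any round after stage $(q,j)$, a uniform arm from $D_{q,j}$ has stage-$(q,j)$ width satisfying*
$$\mathbb Ew\le CB\Big(\sqrt{2^{-q}\gamma_T(\tilde k)}+b^{-1/2}\Big).$$

## 4 Theoretical Analysis

### 4.1 Analysis of KMTL-Check

**Theorem 1.** *If $F$ is smooth and $\alpha(\tilde k)<1$, then KMTL-Check achieves*
$$R^{\rm fr}\le C\ell^4\Big(\sqrt{T\gamma_T(\tilde k)}+\frac T{\sqrt n}\Big),\qquad R^{\rm per}\le C\ell^4\sqrt{T\gamma_T(\tilde k)}.$$

Call a policy *pull-only* if its action depends only on the current contexts, the past triples $(a_s,x_{a_s,s},r_s)$, and independent randomness.

**Theorem 2.** *The following hold for every $F$.*

*(a) Even if the descriptors are revealed,*
$$R^{\rm fr}\ge c\sqrt{T\min\Big\{N,\frac{\gamma_T(\tilde k)}{\log T}\Big\}},\qquad R^{\rm per}\ge c\sqrt{T\min\Big\{N,\frac{\max\{\gamma_T(k_Z),\gamma_T(k_X)\}}{\log T}\Big\}}.$$

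*(b) Even if $f^*$ is revealed, $R^{\rm fr}\ge cT/\sqrt n$.*

*(c) With persistent arms, every pull-only policy has worst-case regret at least $c\min\{T,\sqrt{NT/\log N}\}$.*

Under the assumptions of Theorem 1, these bounds determine $R^{\rm fr}$ up to logarithms for all $n$ and all $N\ge\gamma_T(\tilde k)$.

### 4.2 Interpretation of Regret Bound

The supremum defining $\gamma_T(k_Z)$ runs over all probability distributions on $\mathcal X$. The next theorem reduces it to a quantity on points.

**Theorem 3.** *For every choice of kernels, $\alpha(\tilde k)=\max\{\alpha(k_Z),\alpha(k_X)\}$ and $\alpha(k_Z)\ge\alpha(k')$. Moreover:*

*(a) If $F$ is analytic, then $\alpha(k_Z)=\alpha(k')$.*

*(b) If $F$ is not smooth and the RKHS of $k'$ is infinite-dimensional, then $\alpha(k_Z)=1$.*

We say there are *many arms* when $T\le N\le T^{O(1)}$. The *regret exponent* is then $\limsup_T\log R^{\rm per}/\log T$. Theorems 1–3 give the following.

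**Corollary 1.** *Let $k'=k_X$ have an infinite-dimensional RKHS, and put $\alpha=\alpha(k_X)$. Suppose there are many arms.*

- *If $F$ is analytic, the regret exponent is $(1+\alpha)/2$, which is that of the pooled Kernel-UCB bound. With fresh arms, regret at most $T^{(1+\alpha)/2+o(1)}$ is attainable exactly when $n\ge T^{1-\alpha-o(1)}$.*
- *If $F$ is not smooth, the regret exponent is $1$.*

The proof also supplies the eigenvalue upper bound assumed in distribution regression. Let $F$ be analytic and $\alpha(k')<\beta<1$. Then the covariance eigenvalues of $k_Z$ are $O(j^{-1/\beta})$, uniformly over all laws on distributions.

### 4.3 Comparison with KMTL-UCB

The rank bound of Deshmukh et al. grows with the square root of the rank of the task similarity matrix. For their Gaussian task kernel and distinct embeddings, this rank is $N$. Our bound is polylogarithmic in $N$.

Their similarity estimate averages contexts only over rounds in which the arm was played. Their method is therefore pull-only, and Theorem 2(c) shows that it cannot attain the optimal rate with many arms when $\alpha(\tilde k)<1$. The contexts of unplayed arms are needed.

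One could instead treat the embedding error as misspecification. The general bounds then contain $T\sqrt{\gamma_T/n}$, and amplification of this kind is unavoidable for arbitrary misspecification (Lattimore et al., 2020; Bogunovic and Krause, 2021). That approach needs bags of size about $T$, and the analysis of Yang et al. (2023) asks for at least $T^5$. The check in (1) removes the amplification and gives the optimal size $T/\gamma_T$, up to logarithms.

## 5 Examples

Let $\mathcal X=[0,1]^d$.

### 5.1 Matérn Embeddings

Let $k_X=k'$ be Matérn with smoothness $\nu>0$. Define
$$\rho=\frac d{2\nu+2d},\qquad \Lambda=\liminf_{s\to\infty}\frac{\log(1/\bar\Pi(s))}{s^\rho}\in[0,\infty].$$

**Theorem 4.** *For every radial task kernel, the regret exponent is as follows.*

| Tail of $\Pi$ | Regret exponent |
|---|---|
| $\Lambda=\infty$ | $\frac{\nu+d}{2\nu+d}$, the pooled value |
| $0<\Lambda<\infty$ | strictly between $\frac{\nu+d}{2\nu+d}$ and $1$ |
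| $\Lambda=0$ | $1$ |

*Suppose further that $\log(1/\bar\Pi(s))=o(s^\rho)$. Then, for each $\varepsilon>0$ and all large $T$, we have $R^{\rm per}\ge c\sqrt{NT}$ whenever $N\le T^{1-\varepsilon}$.*

Since $|F^{(m)}(0)|=2^{-m}\int s^md\Pi$, the condition $\Lambda>0$ says that $|F^{(m)}(0)|\le C^m(m!)^{2+2\nu/d}$. The threshold is therefore Gevrey smoothness of order $2+2\nu/d$. The last statement of the theorem covers the Laplace profile, where the agent pays as much as for $N$ unrelated arms.

### 5.2 Gaussian Embeddings

**Theorem 5.** *Let $k_X$, $k'$ and $F$ be Gaussian with any fixed bandwidths. With many arms,*
$$R^{\rm per}=\sqrt T\,\exp\Big((c_d+o(1))\Big(\frac{\log T}{\log\log T}\Big)^{\frac d{d+1}}\Big),\qquad c_d=\frac{d+1}2\,\zeta(d+1)^{\frac1{d+1}}\Big(1+\frac1d\Big)^{\frac d{d+1}}.$$

Here $\zeta$ is the Riemann zeta function. For example, $c_1=\pi/\sqrt3$.

## 6 Conclusions and future work

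Task similarity can be estimated from unlabeled contexts at an additive cost of $T/\sqrt n$. Whether it then helps is decided by the smoothness of the task kernel.

Our results assume that the kernels and the norm bound are correct, and the lower bounds match only when there are enough arms. We have not computed the exponent in the middle case of Theorem 4. The results also do not explain the multiclass experiments of Deshmukh et al., where all arms share one context distribution. That setting calls for descriptors that involve rewards.

## Appendix A. Confidence Bound

**Lemma 2.** *For fixed $(P,x)$,*
$$\|\check z\|\le C,\qquad \mathbb E\|\hat z-z\|^2+\mathbb E\|\check z-z\|^2\le C/b,\qquad \|\mathbb E\check z-z\|\le Cb^{-\kappa/2}.$$
*Also, $\langle f^*,\check z-\mathbb E\check z\rangle$ is sub-Gaussian with variance proxy $C/b$.*

*Proof.* Since $2(1-F(u))\le u\int s\,d\Pi$, the feature is Lipschitz in $\Psi(P)$. The error $\Delta_r=\Psi(\check P_r)-\Psi(P)$ satisfies $\mathbb E\|\Delta_r\|^2\le1/r$, and changing one sample moves it by at most $2/r$. The jackknife weights are bounded and sum to one. With McDiarmid's inequality, this gives every claim except the bias bound. It also gives $\mathbb E\|\Delta_r\|^\kappa\le Cr^{-\kappa/2}$.

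Represent the radial feature of $y$ as $\exp(\mathrm i\sqrt S\,\mathcal W(y))\in L^2$. Here $S\sim\Pi$ and $\mathcal W$ is an independent isonormal Gaussian process. Expand this feature at $\Psi(P)$ to degree $\kappa-1$. All moments of $S$ are finite, so the terms are bounded multilinear maps and the remainder has norm at most $C\|\Delta_r\|^\kappa$.

Expand the term of degree $e\ge1$ over sample indices, and group equal indices. A partition into $g$ blocks contributes $r(r-1)\cdots(r-g+1)/r^e$ times a vector independent of $r$. That vector is zero if some block is a singleton.

The expected Taylor polynomial is therefore a polynomial in $1/r$ of degree less than $\kappa$, whose constant term is the true feature. The jackknife weights are the Lagrange weights at zero for the nodes $1/(ib)$, so they recover this constant term. Only the remainders are left. ∎

### Proof of Lemma 1

(a) Fix a stage and a query. Condition on all descriptors, contexts, samples, noises and random seeds, except the stage's check samples and the noise in its rounds. The stage's actions use only earlier stages, so these actions and $v$ are now fixed.

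Put $e_i=\langle f^*,\check z_i-z_i\rangle$. Then
$$\langle f^*,z_0\rangle-\hat f=\Big\langle f^*,\check z_0-\sum_iv_i\check z_i\Big\rangle-\Big(e_0-\sum_iv_ie_i\Big)-\sum_iv_i\xi_i.$$
The first term is bounded by the norm in (1). Each bound below fails with probability at most any prescribed power of $1/(NT)$.

The noise term is at most $C\sqrt\ell\,\|v\|_2$ in absolute value. With fresh arms the $e_i$ come from different rounds and are independent. Lemma 2 and $m\le b^\kappa$ give
$$\Big|e_0-\sum_iv_ie_i\Big|\le C\sqrt{\ell/b}\,(1+\|v\|_2)+Cb^{-\kappa/2}(1+\sqrt m\|v\|_2)\le C\sqrt\ell\,(b^{-1/2}+\|v\|_2).$$
With persistent arms, use $|e_i|\le C\sqrt{\ell/b}$ for each $i$, together with $m\le n\le C\ell^2b$. This gives the same bound with $\ell^{3/2}$ in place of $\sqrt\ell$. A union bound proves (a).

(b) We use exchangeability, as in Forster and Warmuth (2002). The query is chosen by the same rule as the training points. Given the rounds before the stage, and the shared bags in the persistent model, the $m+1$ points are i.i.d. Hence
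$$\mathbb E\|v\|_2^2\le\mathbb EH_{00}=\frac{\mathbb E\operatorname{tr}H}{m+1}\le\frac{\gamma_{m+1}(\tilde k)}{m+1}.$$

Let $\hat Z$ and $\check Z$ have the features as rows. We have $\|(I-H)\hat Z\|_{\rm HS}^2=\operatorname{tr}K(K+I)^{-2}\le\operatorname{tr}H$, and $I-H$ is a contraction. Thus
$$\|(I-H)\check Z\|_{\rm HS}^2\le2\operatorname{tr}H+2\sum_{i=0}^m\|\check z_i-\hat z_i\|^2.$$
The points were selected without using this stage's samples, so each summand has expectation at most $C/b$. By exchangeability, row $0$ of $(I-H)\check Z$ has expected squared norm at most $2\gamma_{m+1}/(m+1)+C/b$. The vector in (1) is this row plus $H_{00}\check z_0$. Therefore
$$\mathbb Ew\le CB\big(\sqrt{\gamma_{m+1}/m}+b^{-1/2}\big).$$
If $m=2^q$, use $m+1\le T$. If $m=b^\kappa$, the choice of $\kappa$ gives $\gamma_{m+1}/m\le C/b$. ∎

## Appendix B. Regret Analysis

### Proof of Theorem 1

If $b=0$, then $n\le C\ell^2$ and the trivial bound $2T$ suffices. Assume $b\ge1$.

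An arm dropped from $D_{q,j}$ has width at most twice the mean width over $D_{q,j}$. The set $D_{q,J}$ is a singleton. So $W_q$ is at most twice the sum of the $J$ mean widths, and Lemma 1(b) gives
$$\mathbb EW_q\le CJB\big(\sqrt{2^{-q}\gamma_T}+b^{-1/2}\big).$$

On the event of Lemma 1(a), a best arm stays in every $A_q$, and each arm in $A_{q+1}$ has gap at most $4W_q$. The first phase and the failure event cost at most $CJ$.

Phase $q+1$ has at most $J2^{q+1}$ rounds and occurs only if $J2^q\le T$. Summing over phases gives
$$R(T)\le CJB\big(\sqrt{JT\gamma_T}+T/\sqrt b\big).$$
Since $J\le C\ell$ and $b\ge cn/\ell^2$, the first claim follows. With persistent arms, a run of length $n$ costs at most $C\ell^4\sqrt{n\gamma_n}$. Summing over dyadic $n\le T$ proves the second claim. ∎

## Appendix C. Spectral Tools

A *design* is a finitely supported probability measure $\mu$. For a kernel $k$ with features $\phi$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_\mu=\int\phi\otimes\phi\,d\mu$. The nonzero ones are those of $[\sqrt{\mu_i\mu_j}\,k(y_i,y_j)]$. For $0<\beta<1$, put $p=\beta/(1-\beta)$ and
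$$S_\beta(k)=\sup_\mu\sum_j\lambda_j^\beta,\qquad \tau_M(k)=\sup_\mu\sum_{j\ge M}\lambda_j.$$
General probability measures give the same suprema, by convergence of empirical covariances and Fatou's lemma.

Define the *size* of an ellipsoid $\{z:\sum z_j^2/a_j\le1\}$, in orthonormal coordinates, as $(\sum a_j^p)^{1-\beta}$. Part (a) below is a form of the equivalence theorem of optimal design (Kiefer, 1974). The same duality appears for Rényi capacities of quantum channels (Dalai, 2013).

**Lemma 3.**

*(a) $S_\beta(k)$ is at most the size of any ellipsoid containing the features. On a finite domain it is the infimum of these sizes.*

*(b) $S_\beta(k_1\otimes k_2)=S_\beta(k_1)S_\beta(k_2)$ and $S_\beta(k_1+k_2)\le S_\beta(k_1)+S_\beta(k_2)$.*

*(c) Neither $S_\beta$ nor $\tau_M$ decreases when we add a kernel to $k$, or multiply $k$ by a kernel with unit diagonal.*

*Proof.* (a) Jensen's and Hölder's inequalities give
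$$\operatorname{tr}\Sigma^\beta\le\sum_j\Sigma_{jj}^\beta\le\Big(\sum_j\Sigma_{jj}/a_j\Big)^\beta\Big(\sum_ja_j^p\Big)^{1-\beta},$$
and the first factor is at most one.

Conversely, work in the span of finitely many features. Maximize $\operatorname{tr}(\Sigma_\mu+\varepsilon I)^\beta$ over $\mu$, and call the maximum $S$. First-order optimality gives $\langle\phi(y),(\Sigma_\mu+\varepsilon I)^{\beta-1}\phi(y)\rangle\le S$ for every $y$. This ellipsoid has size $S$. Let $\varepsilon\to0$.

(b) Product designs give one inequality for tensor products. Ellipsoids with parameters $a_ia'_j$ give the other. Subadditivity is Rotfel'd's inequality $\operatorname{tr}(A+A')^\beta\le\operatorname{tr}A^\beta+\operatorname{tr}A'^\beta$ for positive semidefinite matrices.

(c) Adding a kernel does not decrease any eigenvalue. For products we use the theorem of Bapat and Sunder (1985), also used by Deshmukh et al. It says that the spectrum of $A\odot A'$ is majorized by that of $A$ when $A,A'\succeq0$ and $A'$ has unit diagonal. ∎

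The upper bounds in (b) apply to pointwise products as well. They extend to convergent infinite sums and products, by continuity on each design.

We also use the following *comparison principle*. If $k'\succeq k''$, then the kernel $G_s$ built on $k'$ is the product of those built on $k''$ and on $k'-k''$. By (c), its $S_\beta$ and $\tau_M$ are at least those obtained from $k''$.

**Lemma 4.** *Let $k$ have diagonal at most one.*

*(a) If $0<\delta<\tau_M(k)$, there are points $y_1,\dots,y_M$ and functions $g_i$ with $g_i(y_j)=\mathbf 1_{i=j}$ and $\|g_i\|_k^2\le1/\delta$.*

*(b) If $\gamma_T(k)>M\log(e(T+1))$, then $\tau_M(k)\ge M/T$.*

*(c) $\gamma_T(k)\le\beta^{-1}T^\beta S_\beta(k)$, and $\alpha(k)=\inf\{\beta:S_\beta(k)<\infty\}$, where $\inf\emptyset=1$.*

*Proof.* (a) Take a design whose tail sum exceeds $\delta$. Choose $M$ support points with maximal Gram determinant. The mean squared distance of the design from any $(M-1)$-dimensional subspace exceeds $\delta$. By maximality, each chosen feature has squared distance at least $\delta$ from the span of the others. The dual basis gives the $g_i$.

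(b) Otherwise, for any $T$ points, the top $M-1$ Gram eigenvalues contribute at most $(M-1)\log(1+T)$ to the log-determinant. The rest contribute at most $M$.

(c) The inequality follows from $\log(1+x)\le x^\beta/\beta$.

Conversely, suppose $\gamma_T\le CT^a$ with $0<a<1$. If $\tau_M>0$, take $\delta=\tau_M/2$. The points from (a) have Gram determinant at least $\delta^M$. Repeating each $\lceil e/\delta\rceil$ times gives $M\le C(4M/\delta)^a$. Hence every design has $\lambda_{2M}\le\tau_M/M\le C_aM^{-1/a}$. Thus $S_\beta<\infty$ for $\beta>a$. ∎

## Appendix D. Lower Bounds

All lower bounds use standard Gaussian noise.

**Lemma 5.** *For $2\le M\le N$, the minimax regret is at least $cT\min\{\sqrt{\tau_M(k)},\sqrt{M/T}\}$, even with revealed descriptors. Here $k$ may be $k_Z$ or $k_X$ in either model, or $\tilde k$ with fresh arms.*

*Proof.* Apply Lemma 4(a) with $\delta=\tau_M/2$, and let $\varepsilon$ be half the stated minimum. Define $M$ arms and alternatives $f_i$ as follows.

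- For $k_Z$, take $P_a=y_a$ and $f_i=\varepsilon g_i\otimes h$.
- For $k_X$, take $P_a=\delta_{y_a}$ and $f_i=\varepsilon k_Z(\cdot,\delta_{y_i})\otimes g_i$.
- For $\tilde k$, take $(P_{a,t},x_{a,t})=y_a$ and $f_i=\varepsilon g_i$.

In the first two cases, contexts are drawn from $P_a$. Any further arms duplicate arm 1. Each $f_i$ has norm at most one. It gives arm $i$ a mean in $[c\varepsilon,\varepsilon]$ and the other arms mean zero.

We follow Auer et al. (2002). Let $n_i$ be the expected number of pulls of arm $i$ under $f^*=0$. The divergence from this instance to instance $i$ is at most $n_i\varepsilon^2/2$. By Pinsker's inequality, the fraction of pulls of arm $i$ under $f_i$, averaged over $i$, is at most $1/M+(\varepsilon/2)\sqrt{T/M}\le3/4$. ∎

### Proof of Theorem 2

(a) Use Lemma 5 with the largest $M\le N$ allowed by Lemma 4(b). If no $M\ge2$ is allowed, use $M=2$ and $\tau_2(k_Z)>0$.

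For the other parts, fix $x_0,x_1$ with different $k'$-features. Put $P^u=(\frac12-u)\delta_{x_0}+(\frac12+u)\delta_{x_1}$.

For $\varepsilon\le1/4$, the feature of $P^\varepsilon$ is at distance $\sqrt{1-k_Z(P^\varepsilon,P^0)^2}$ from the span of the feature of $P^0$. This is at least $c\varepsilon$, since $1-F$ is concave and nonzero. So some $g$ in the unit ball has $g(P^0)=0$ and $g(P^\varepsilon)=c\varepsilon\le\varepsilon$. Take $f^*=g\otimes h$.

(b) In each round, a fair coin assigns $P^0$ and $P^\varepsilon$ to two arms. Contexts and bags are independent draws from the assigned distributions, and other arms are duplicates. The two assignments have divergence at most $Cn\varepsilon^2$. For $\varepsilon=c/\sqrt n$, every policy errs with probability at least $1/4$ in each round.

(c) We adapt the hide-and-seek argument of Shamir (2014). Contexts are independent across arms. Under $\mathbb P_0$ every arm has law $P^0$. Under $\mathbb P_i$, arm $i$ has law $P^\varepsilon$ instead.

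Encode the current contexts as signs $\sigma_a$. Condition on the past triples and the random seed. The pair $Y=(a_t,x_{a_t,t})$ takes at most $2N$ values. Its likelihood ratio is $1+2\varepsilon m_i$, where $m_i=\mathbb E_0[\sigma_i\mid Y]$. Pinsker's inequality and the independence of the signs give
$$\sum_i\mathbb E_0m_i^2\le2\sum_iI(\sigma_i;Y)\le2\log(2N).$$

Use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, add the reward divergences, and sum over rounds. For the laws of the played history, this gives
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\varepsilon^2\big(8\log(2N)+\tfrac12\big).$$
Take $\varepsilon^2=\min\{1/16,\,N/(72T\log(2N))\}$. The average total variation distance is then at most $1/4$. On average over $i$, the best arm is missed in at least a quarter of the rounds. ∎

## Appendix E. From Points to Distributions

The kernel $e^{-\|z-z'\|^2/2}$ on $\ell_2$ has features $\prod_je^{-z_j^2/2}z_j^{i_j}/\sqrt{i_j!}$, indexed by finitely supported sequences $(i_j)$. Their squares are the joint probabilities of independent Poisson variables $Y_j$ with means $z_j^2$.

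Suppose weights $\omega_j\ge1$, with $\omega_j(0)=1$, satisfy $\prod_j\mathbb E\,\omega_j(Y_j)\le e^V$ throughout the domain. Then the features lie in the ellipsoid with parameters $e^V/\prod_j\omega_j(i_j)$. Lemma 3(a) gives
$$\log S_\beta\le pV+\sum_j\log\sum_{i\ge0}\omega_j(i)^{-p}.\tag{2}$$

Write $\eta(u)=-\log(1-e^{-u})$. If the embeddings lie in an ellipsoid with parameters $a_j$, take $z=\sqrt s\,\Psi(P)$ and $\omega_j(i)=(1+V/(sa_j))^i$. Then (2) becomes
$$\log S_\beta(G_s)\le pV+\sum_j\eta\Big(p\log\Big(1+\frac V{sa_j}\Big)\Big).\tag{3}$$

**Lemma 6.** *For $s>0$,*
$$(se^{-s})^\beta S_\beta(k')\le S_\beta(G_s)\le\exp\big(C_\beta s^\beta S_\beta(k')\big).$$
*The lower bound already holds on Dirac measures.*

*Proof.* For the upper bound, continuity lets us consider finitely many finitely supported distributions. By Lemma 3(a), the features of their atoms lie in an ellipsoid of size $S\le S_\beta(k')+\varepsilon$. By convexity, so do their embeddings.

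We have $\eta(p\log(1+1/u))\le C_\beta u^p$ for all $u>0$. Indeed, the left side is asymptotic to $u^p$ at zero and to $\log u$ at infinity. Thus (3) is at most $pV+C_\beta(s/V)^pS^{1+p}$. Choose $V=s^\beta S$.

For the lower bound, keep only the linear term of the exponential series. On Dirac measures this gives $G_s\succeq s\,e^{-sk'(x,x)/2}k'(x,x')e^{-sk'(x',x')/2}$. Each eigenvalue is therefore at least $se^{-s}$ times the corresponding eigenvalue of $k'$. ∎

**Lemma 7.** *For every $\Pi$,*
$$\sup_{s>0}\bar\Pi(s)^\beta S_\beta(G_s)\le S_\beta(k_Z)\le C_\beta\sum_{j\ge1}\bar\Pi(j-1)^\beta S_\beta(G_j).$$

*Proof.* The part of the mixture over $[s,\infty)$ is $\bar\Pi(s)G_s$ times a kernel with unit diagonal. Lemma 3(c) gives the first inequality. It also gives $\tau_M(k_Z)\ge\bar\Pi(s)\tau_M(G_s)$.

For the second, put $r=\|\Psi(P)\|^2\in[0,1]$, and define $r'$ likewise. Let $s\in[j-1,j)$ and $u=j-s$. Comparing exponential series gives $G_s\preceq G_j\,e^{ur/2}e^{ur'/2}$.

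The function $e^{ur/2}$ has squared norm $e^{u^2/4}\le2$ in the RKHS of $e^{rr'}$. Hence $G_s\preceq2G_j\,e^{rr'}$. Also $S_\beta(e^{rr'})\le\sum_m(m!)^{-\beta}<\infty$. Integrate over $s$ and apply Lemma 3. ∎

### Proof of Theorem 3

We use Lemma 4(c) throughout. The product formula follows from Lemma 3(b). The lower bounds in Lemmas 6 and 7 give $\alpha(k_Z)\ge\alpha(k')$.

(a) Let $\alpha(k')<\beta<1$. The upper bounds in the same lemmas give
$$S_\beta(k_Z)\le C_\beta\sum_j\exp(-c\beta j+C_\beta j^\beta)<\infty.$$

(b) The set of embeddings is convex and infinite-dimensional, so it contains a cube of every dimension $D$. For large $s$, a grid of spacing $s^{-1/2}$ in this cube has at least $c_Ds^{D/2}$ points. Its $G_s$ Gram matrix has row sums at most $3^D$.

The uniform design on the grid thus has $\lambda_1\le C_Ds^{-D/2}$ and $\sum\lambda_j=1$. Therefore
$$S_\beta(G_s)\ge\lambda_1^{\beta-1}\ge c_Ds^{(1-\beta)D/2}.$$
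If $S_\beta(k_Z)<\infty$ for some $\beta<1$, Lemma 7 forces $\bar\Pi$ to decay faster than every power. Then $F$ is smooth. ∎

## Appendix F. Matérn Embeddings

Put $\alpha_0=d/(2\nu+d)$, so that $\rho=\alpha_0/(1+\alpha_0)$.

The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm (Wendland, 2005). Take a sufficiently regular, compactly supported orthonormal wavelet basis. The squared Sobolev norm is equivalent to $\sum_\psi2^{(2\nu+d)j(\psi)}\langle f,\psi\rangle^2$, where $j(\psi)\ge0$ is the level and scaling functions have level zero (Meyer, 1992). Equivalence of the norms gives
$$ck_w\preceq k'\preceq Ck_w,\qquad k_w(x,x')=\sum_\psi2^{-(2\nu+d)j(\psi)}\psi(x)\psi(x').\tag{4}$$

**Lemma 8.** *On $\{z\in\mathbb R^D:\|z\|_1\le Du\}$, the kernel $e^{-\|z-z'\|^2/2}$ satisfies $\log S_\beta\le C_\beta Du^{2\beta/(1+\beta)}$.*

*Proof.* Fix an integer $m\ge\max(2,2/p)$. For $\theta>0$, put $\omega(i)=1+c_mi^m/\max(\theta^2,\theta^{2m})$.

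If $Y$ is Poisson with mean $y^2$, then $\mathbb EY^m\le C_m(y^2+y^{2m})$. For small enough $c_m$, it follows that
$$\mathbb E\,\omega(Y)\le1+\frac{(y/\theta)^2+(y/\theta)^{2m}}{(2m)!}\le e^{|y|/\theta}.$$
Since $mp\ge2$, we also have
$$\log\sum_i\omega(i)^{-p}\le\log\big(1+C_\beta\max(\theta^{2p},\theta^{2mp})\big)\le C_\beta\theta^{2p}.$$
So (2) is at most $pDu/\theta+C_\beta D\theta^{2p}$. Take $\theta=u^{1/(1+2p)}$. ∎

**Lemma 9.** *We have $\alpha(k')=\alpha_0$. For $\alpha_0<\beta<1$ and all large $s$,*
$$c_\beta s^\rho\le\log S_\beta(G_s)\le C_\beta s^\rho.$$
*The constants can be chosen with $c_\beta\to\infty$ as $\beta\downarrow\alpha_0$ and $C_\beta\to0$ as $\beta\uparrow1$.*

*Proof. Upper bound.* By the comparison principle, we may replace $k'$ by $Ck_w$. Then $G_s$ is a product over levels.

At most $C2^{jd}$ basis functions of level $j$ meet the cube. Their absolute values sum to at most $C2^{jd/2}$ at each point. Lemma 8 therefore applies to level $j$ with $D=C2^{jd}$ and $u_j=\sqrt s\,2^{-j(\nu+d)}$. Since $2^{jd}=s^\rho u_j^{-2\rho}$, this level contributes at most
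$$C_\beta\,s^\rho\,u_j^{\,2\beta/(1+\beta)-2\rho}$$
to $\log S_\beta(G_s)$.

The exponent of $u_j$ is positive, so the levels with $u_j\le1$ sum to at most $C_\beta s^\rho$. For levels with $u_j>1$, use $S_\beta\le S_{\alpha_0/2}$. The exponent is then negative, and the sum is again geometric.

Now fix $\beta_0\in(\alpha_0,1)$. The eigenvalues sum to one, so Hölder's inequality gives $\log S_\beta\le\frac{1-\beta}{1-\beta_0}\log S_{\beta_0}$ for $\beta>\beta_0$. Thus we may take $C_\beta\to0$.

*Lower bound.* Let $k_0$ be the part of $k_w$ formed by the wavelets supported in $(0,1)^d$, excluding scaling functions. Rescale it to have diagonal at most one, and call its feature map $\phi_0$.

For large $j$ there are at least $c2^{jd}$ such wavelets at level $j$. They are eigenfunctions under Lebesgue measure. So $S_\beta(k_0)$ is infinite for $\beta\le\alpha_0$ and tends to infinity as $\beta\downarrow\alpha_0$. With (4), the upper bound and Lemma 6, this gives $\alpha(k')=\alpha_0$.

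Put $g_0(y,y')=\exp(-\|\phi_0(y)-\phi_0(y')\|^2/2)$. This kernel has unit diagonal and rank at least two, so $S_\beta(g_0)>1$. By Lemma 6, $S_\beta(g_0)\to\infty$ as $\beta\downarrow\alpha_0$.

Divide the cube into $m=2^{jd}$ dyadic cells, indexed by $v$. Dilating the wavelets of $k_0$ into these cells gives distinct basis functions. Hence
$$k'(x,x')\succeq c\,2^{-2j\nu}\sum_vk_0(2^jx-v,\,2^jx'-v).$$
Consider the measures $P_y=m^{-1}\sum_v\delta_{2^{-j}(v+y_v)}$, which have one atom in each cell. For the kernel on the right, $s$ times the squared distance between $P_y$ and $P_{y'}$ is
$$cs\,2^{-2j(\nu+d)}\sum_v\|\phi_0(y_v)-\phi_0(y'_v)\|^2.$$
Choose the largest $j$ for which the prefactor is at least one. Then $m\ge cs^\rho$. The comparison principle and Lemma 3 give
$$S_\beta(G_s)\ge S_\beta(g_0)^m,\qquad \tau_M(G_s)\ge\tau_M(g_0^{\otimes m}).\tag{5}$$
Take $c_\beta=c\log S_\beta(g_0)$. ∎

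### Proof of Theorem 4

If $\alpha(k_Z)<1$, then $F$ is smooth by Theorem 3(b), so Theorem 1 applies. Otherwise use the trivial bound $2T$. With Theorem 2(a), this shows that the regret exponent is always $(1+\alpha(k_Z))/2$.

Let $\alpha_0<\beta<1$. By Lemmas 7 and 9, $S_\beta(k_Z)$ is finite if $\beta\Lambda>C_\beta$, and infinite if $\beta\Lambda<c_\beta$.

If $\Lambda=\infty$, it is finite for every such $\beta$. If $\Lambda=0$, it is finite for none. In the remaining case it is infinite near $\alpha_0$ and finite near $1$. Lemma 4(c) now gives the table.

For the last claim, take a two-point design for $g_0$ with top eigenvalue $\vartheta<1$. By (5), $\tau_N(G_s)\ge1-N\vartheta^m\ge1/2$ when $s^\rho=C\log T$. Hence $\tau_N(k_Z)\ge\bar\Pi(s)/2=T^{-o(1)}\ge N/T$. Apply Lemma 5 with $M=N$. ∎

## Appendix G. Gaussian Embeddings

In this appendix $m\in\mathbb N_0^d$ is a multi-index. Put $U(\beta)=\zeta(d+1)\,(\beta\log(1/\beta))^{-d}$. The next lemma is a standard computation in the asymptotics of partitions.

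**Lemma 10.** *If $E_m>0$ and $E_m\sim|m|\log|m|$, then $\sum_m\eta(\beta E_m)\sim U(\beta)$ as $\beta\to0$.*

*Proof.* The count $\mathcal N(E)=\#\{m:E_m\le E\}$ is asymptotic to $(E/\log E)^d/d!$. The sum equals $\int_0^\infty\mathcal N(u/\beta)\,du/(e^u-1)$.

The ratio $\mathcal N(u/\beta)/\mathcal N(1/\beta)$ tends to $u^d$ and is at most $Cu^d(1+|\log u|)^d$. Apply dominated convergence and $\int_0^\infty u^d\,du/(e^u-1)=d!\,\zeta(d+1)$. ∎

### Proof of Theorem 5

Let $\beta_T\to0$ solve $\beta\log T=d\,U(\beta)$. Then $\log(1/\beta_T)\sim\log\log T/(d+1)$. Substitution gives
$$(d+1)U(\beta_T)\sim2c_d(\log T/\log\log T)^{d/(d+1)}.\tag{6}$$

*Upper bound.* Write $k'(x,x')=e^{-\theta|x-x'|^2/2}$. Its features are $e^{-\theta|x|^2/2}\theta^{|m|/2}x^m/\sqrt{m!}$. Their squares are at most $(\theta d)^{|m|}/|m|!$.

All embeddings therefore lie in the ellipsoid with $a_m=2^{|m|+d}(\theta d)^{|m|}/|m|!$. Take $V=1$ in (3). Lemma 10 gives $\log S_\beta(G_s)\le(1+o(1))U(\beta)$.

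The analogous ellipsoid for $k_X$ gives $\log S_\beta(k_X)=O(\log(1/\beta))$. By Lemmas 3(b) and 4(c),
$$\log\gamma_T(\tilde k)\le(d+1+o(1))U(\beta_T).$$
Theorem 1 and (6) give the upper bound.

*A product family of distributions.* Let $L_m$ be the orthonormal Legendre polynomials on the cube. For $m\ne0$, their absolute coefficients sum to at most $C^{|m|}$. So $\chi_m=e^{-\theta|x|^2/2}L_m$ has squared RKHS norm at most $C^{|m|}|m|!$. Since $\chi_m\otimes\chi_m\preceq\|\chi_m\|^2k'$, a larger $C$ gives
$$k'\succeq\sum_{m\ne0}\frac{\chi_m\otimes\chi_m}{C^{|m|}|m|!}.$$

Choose $a_0$ so that $a_0e^{\theta|x|^2/2}$ is a density on the cube. Let $\bar L_m$ be the mean of $L_m$ under it. For finitely supported $u$ with $|u_m|\le1$, define
$$dP_u=e^{\theta|x|^2/2}\Big(a_0+\sum_{m\ne0}C_1^{-|m|}u_m(L_m-\bar L_m)\Big)dx.$$
For large $C_1$ this is a probability measure, and $\int\chi_m\,dP_u=C_1^{-|m|}u_m$.

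By the comparison principle and Lemma 3(c), $\tau_M(G_s)$ is at least $\tau_M$ of any finite tensor product of the kernels
$$e^{-v_m(u_m-u'_m)^2/2}\ \text{ on }[-1,1],\qquad v_m=C^{-|m|}/|m|!\le1.$$

*Eigenvalues.* Consider one factor with parameter $v\le1$, under the uniform law. If $g(u)=\sum_{i\le j}g_iu^i$, then $e^{-vu^2/2}g$ has squared RKHS norm at most
$$j!\,v^{-j}\sum_ig_i^2\le j!\,(C/v)^j\|g\|_{L^2}^2.$$
The last step follows by expanding $g$ in Legendre polynomials. The squared $L^2$ norm of the same function is at least $e^{-v}\|g\|_{L^2}^2$. The min–max principle gives $\lambda_{j+1}\ge e^{-v}(v/C)^j/j!$.

Put $E_m=\log(C/v_m)\sim|m|\log|m|$. Since $\sum v_m<\infty$, each finitely supported $\mathbf j=(j_m)$ gives its own product eigenvalue of at least $ce^{-X(\mathbf j)}$, where
$$X(\mathbf j)=\sum_m(j_mE_m+\log j_m!).$$

*Counting.* Let $Z(\beta)=\sum_{\mathbf j}e^{-\beta X(\mathbf j)}$. Dropping the factorials gives $\log Z\le(1+o(1))U$.

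Next fix an integer $K$, keep only $j_m<K$, and use $j_m!\le K^{j_m}$. With $E'_m=E_m+\log K$, Lemma 10 gives
$$\log Z\ge\sum_m\big(\eta(\beta E'_m)-\eta(K\beta E'_m)\big)\sim(1-K^{-d})U.$$
Hence $\log Z(\beta)\sim U(\beta)$.

Draw $\mathbf j$ with probability $e^{-\beta X}/Z$. For fixed $y>-1$,
$$\log\mathbb Ee^{-y\beta X}=\big((1+y)^{-d}-1+o(1)\big)U(\beta).$$
Chernoff's bound, with small $y$ of either sign, shows that $\beta X/U\to d$ in probability.

Each outcome with $\beta X\ge(d-\varepsilon)U$ has probability at most $e^{-(d-\varepsilon)U}/Z$. So at least $\exp((d+1-\varepsilon-o(1))U)$ outcomes satisfy $\beta X\le(d+\varepsilon)U$.

Take $\beta=\beta_{T^{1-\varepsilon}}$. These outcomes have $X\le(1-\varepsilon^2)\log T$, so their eigenvalues exceed $1/T$ for large $T$. By (6), we obtain $\tau_M(G_s)\ge M/T$ for some $M\le N$ with
$$\log M\ge(2c_d-O(\varepsilon))(\log T/\log\log T)^{d/(d+1)}.$$
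Lemma 5 gives $R^{\rm per}\ge c\sqrt{MT}$. Let $\varepsilon\to0$. ∎

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bachoc, Béthune, González-Sanz, Loubes (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
- Bapat, Sunder (1985). On majorization and Schur products. *Linear Algebra Appl.*
- Blanchard, Lee, Scott (2011). Generalizing from several related classification tasks to a new unlabeled sample. *NIPS*.
- Bogunovic, Krause (2021). Misspecified Gaussian process bandit optimization. *NeurIPS*.
- Christmann, Steinwart (2010). Universal kernels on non-standard input spaces. *NIPS*.
- Cohen, DeVore (2016). Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*
- Dalai (2013). Lower bounds on the probability of error for classical and classical-quantum channels. *IEEE Trans. Inf. Theory*.
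- Deshmukh, Dogan, Scott (2017). Multi-task learning for contextual bandits. arXiv:1705.08618.
- Fasshauer, Hickernell, Woźniakowski (2012). On dimension-independent rates of convergence for function approximation with Gaussian kernels. *SIAM J. Numer. Anal.*
- Forster, Warmuth (2002). Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*
- Janz, Akhavan, Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Kiefer (1974). General equivalence theory for optimum designs. *Ann. Statist.*
- Kirschner, Krause (2019). Stochastic bandits with context distributions. *NeurIPS*.
- Krause, Ong (2011). Contextual Gaussian process bandit optimization. *NIPS*.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Meyer (1992). *Wavelets and Operators*. Cambridge University Press.
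- Oliveira, Ott, Ramos (2019). Bayesian optimisation under uncertain inputs. *AISTATS*.
- Schoenberg (1938). Metric spaces and completely monotone functions. *Ann. Math.*
- Schucany, Gray, Owen (1971). On bias reduction in estimation. *JASA*.
- Sessa, Laforgue, Cesa-Bianchi, Krause (2023). Multitask learning with no regret. arXiv:2308.01744.
- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Szabó, Sriperumbudur, Póczos, Gretton (2016). Learning theory for distribution regression. *JMLR*.
- Valko, Korda, Munos, Flaounas, Cristianini (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- Wu, Amini (2026). Laplacian kernelized bandit. arXiv:2601.00461.
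- Yang, Lyu, Lyu, Chen (2023). Efficient robust Bayesian optimization for arbitrary uncertain inputs. arXiv:2310.20145.
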